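# A short proof of Nakatsukasa's error bounds for Ritz vectors and approximate singular vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakatsukasa proved three bounds on the error of a Ritz vector of a Hermitian matrix. They involve a gap that is usually much wider than the one in the Davis–Kahan $\sin\theta$ theorem. We obtain all three in a few lines from one elimination, under the original hypotheses. The elimination also gives a stronger bound, which is attained. A block version yields his bounds for invariant subspaces in the Frobenius norm, and in every unitarily invariant norm when the relevant spectra are separated by an interval. An example shows that the latter condition cannot simply be dropped. His bounds for leading singular subspaces become a special case of the block version. The vector proof also applies to self-adjoint operators, with gaps measured from the exact eigenvalue.

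## 1. Introduction

Let $(\widehat\lambda,\widehat x)$, with $\|\widehat x\|=1$, approximate an eigenpair $(\lambda,x)$ of a Hermitian matrix $A$. The Davis–Kahan theorem [4] bounds $\sin\angle(x,\widehat x)$ by $\|A\widehat x-\widehat\lambda\widehat x\|$ divided by the distance from $\widehat\lambda$ to the other eigenvalues. If $\widehat x$ comes from the Rayleigh–Ritz process, much more is true: nearby eigenvalues that are captured by the trial subspace do little harm. Results of this kind go back to Saad [13], Knyazev [9] and Ovtchinnikov [12]. Nakatsukasa [11, Thms. 3.1 and 4.1] gave sharp bounds in terms of residual norms and gaps, and extended them to invariant subspaces, singular subspaces and operators.

The proofs in [11] are elementary, but there are many of them. Each of the three vector bounds has its own chain of estimates, and the chains are rebuilt in each extension. For the SVD, coupled inequalities for the left and right vectors must also be solved repeatedly. Later work [1, 5, 8] follows the same approach, and we know of no simpler proof in the literature.

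We make two simplifications.

1. We eliminate the unwanted Ritz coordinates *before* taking norms. This leaves a single matrix $K$ to be estimated. Reading $K$ as a product gives two of the bounds, and reading it as a sum of rank-one matrices gives the third. The whole proof of the main theorem is in Section 3 and quotes no perturbation result.
2. We observe that the block version of the argument needs a norm that is unitarily invariant only *on the left*. For a suitable such norm, the SVD theorem is an instance of the Hermitian one, with exactly the constants of [11]. The separate SVD argument disappears.

The tools are classical. We start from the same block equations as [11]. The elimination is a Schur complement, or Feshbach–Schur map; see [6] for its use in eigenvector estimates. The vector $Kz$ below also appears in a comment after [11, Thm. 4.1], as the quantity one would ideally bound. Replacing blocks by their norms is the idea of the block Gershgorin theorem [7], and the maximum of a left and a right norm is familiar from Wedin's theorem [15]. Our contribution is the shorter route.

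Two of the extensions in [11] are false if read literally, and we prove them in the form that their original proofs support. Outside the Frobenius norm, the subspace theorem needs a separation hypothesis (Remark 4.1). In the operator theorem, the gaps must be measured from $\lambda$ (Remark 6.1). The vector and SVD theorems need no change.

*Notation.* $\lambda(B)$ is the spectrum of $B$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A unitarily invariant norm $\|\cdot\|_{\rm ui}$ is applied to matrices of any size by padding with zeros, and satisfies $\|BMC\|_{\rm ui}\le\|B\|\,\|M\|_{\rm ui}\|C\|$. Semicolons stack blocks vertically, as in $[Y;Z]$.

## 2. Setup

Let $A\in\mathbb C^{n\times n}$ be Hermitian, and let $(\widehat\lambda_i,\widehat x_i)$, $i=1,\dots,k$, be its Ritz pairs from a $k$-dimensional trial subspace, in any order. Complete the orthonormal vectors $\widehat x_i$ to an orthonormal basis. In that basis $A$ becomes

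$$
\widetilde A=\begin{bmatrix}\widehat\lambda_1&0&r_1^*\\0&\widehat\Lambda_2&R_2^*\\ r_1&R_2&A_3\end{bmatrix},
\qquad
\begin{aligned}\widehat\Lambda_2&=\operatorname{diag}(\widehat\lambda_2,\dots,\widehat\lambda_k),\\ R_2&=[r_2,\dots,r_k].\end{aligned}
\tag{2.1}
$$

Here $\|r_i\|=\|A\widehat x_i-\widehat\lambda_i\widehat x_i\|$, and we put $R=[r_1\ R_2]$.

Let $(\lambda,x)$ be any eigenpair of $A$ with $\|x\|=1$, and let $[w;y;z]$ be the coordinates of $x$, partitioned as in (2.1). The angle $\theta=\angle(x,\widehat x_1)$ satisfies

$$
\cos\theta=|w|,\qquad \sin^2\theta=\|y\|^2+\|z\|^2 .
$$

The gaps are

$$
g_i=|\lambda-\widehat\lambda_i|,\qquad \mathrm{gap}=\min_{2\le i\le k}g_i,\qquad \mathrm{Gap}=\operatorname{dist}(\lambda,\lambda(A_3)).
$$

Since they appear in denominators, we assume that $\mathrm{gap}$ and $\mathrm{Gap}$ are positive.

## 3. Error bounds for Ritz vectors

**Theorem 3.1** ([11, Thms. 3.1 and 4.1]). *In the setting of Section 2,*

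$$
\sin\theta\le\frac{\|R\|}{\mathrm{Gap}}\sqrt{1+\frac{\|R_2\|^2}{\mathrm{gap}^2}} .
\tag{3.1}
$$

*Each of the following also holds whenever its denominator is positive:*

$$
\sin\theta\le\frac{\|r_1\|}{\mathrm{Gap}-\|R_2\|^2/\mathrm{gap}}\sqrt{1+\frac{\|R_2\|^2}{\mathrm{gap}^2}},
\tag{3.2}
$$

$$
\sin\theta\le\frac{\|r_1\|}{\mathrm{Gap}-\sum_{i=2}^k\|r_i\|^2/g_i}\sqrt{1+\Big(\sum_{i=2}^k\frac{\|r_i\|}{g_i}\Big)^2}.
\tag{3.3}
$$

*Proof.* Put $K=(\lambda I-\widehat\Lambda_2)^{-1}R_2^*$. The last two block rows of the eigenvalue equation say

$$
y=Kz,\qquad (\lambda I-A_3)z=R[w;y]=wr_1+R_2Kz .
$$

Since $\|(\lambda I-A_3)z\|\ge\mathrm{Gap}\,\|z\|$, taking norms gives

$$
\sin\theta\le\sqrt{1+\|K\|^2}\,\|z\|,\qquad
\mathrm{Gap}\,\|z\|\le\|R\|,\qquad
(\mathrm{Gap}-\|R_2K\|)\,\|z\|\le|w|\,\|r_1\|\le\|r_1\|.
\tag{3.4}
$$

By definition, $\|K\|\le\|R_2\|/\mathrm{gap}$ and $\|R_2K\|\le\|R_2\|^2/\mathrm{gap}$, so (3.4) gives (3.1) and (3.2). The rows of $K$ are $r_i^*/(\lambda-\widehat\lambda_i)$, and $R_2K=\sum_{i=2}^k r_ir_i^*/(\lambda-\widehat\lambda_i)$. Hence also $\|K\|\le\sum_{i=2}^k\|r_i\|/g_i$ and $\|R_2K\|\le\sum_{i=2}^k\|r_i\|^2/g_i$, so (3.4) gives (3.3). $\square$

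**Remark 3.1** (One bound behind two). Neither of (3.2) and (3.3) dominates the other, but both are weakenings of one inequality. Suppose $\mathrm{Gap}>\|R_2K\|$. Then $w\neq0$, since otherwise (3.4) would force $x=0$. Dividing by $|w|$ gives

$$
\tan\theta\le\frac{\|r_1\|\sqrt{1+\|K\|^2}}{\mathrm{Gap}-\|R_2K\|}.
\tag{3.5}
$$

Thus the sine may be replaced by the tangent in (3.2) and (3.3). Since $\|K\|\le\|K\|_F$, the squared sum in (3.3) may also be replaced by $\sum_{i=2}^k\|r_i\|^2/g_i^2$.

**Remark 3.2** (Equality). With these two improvements, (3.3) is attained for all positive values of the data that satisfy its hypothesis. Take $n=k+1$, scalars $r_i>0$, and $\widehat\lambda_i=g_i$ for $i\ge2$. Put $\delta=\sum_{i=2}^kr_i^2/g_i$, and take $A_3=\mathrm{Gap}>\delta$ and $\widehat\lambda_1=r_1^2/(\mathrm{Gap}-\delta)$. Then

$$
\big[(\mathrm{Gap}-\delta)/r_1;\ r_2/g_2;\ \dots;\ r_k/g_k;\ -1\big]
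$$

is an eigenvector of $\widetilde A$ for $\lambda=0$. Its angle with the first coordinate vector gives equality.

## 4. Bounds for invariant subspaces

We now run the elimination on a block of vectors, in enough generality to cover the SVD as well. Consider any Hermitian matrix $\widetilde A$ and square matrix $\Lambda$ with

$$
\widetilde A=\begin{bmatrix}\widehat\Lambda_1&0&R_1^*\\0&\widehat\Lambda_2&R_2^*\\R_1&R_2&A_3\end{bmatrix},
\qquad
\widetilde A\begin{bmatrix}W\\Y\\Z\end{bmatrix}=\begin{bmatrix}W\\Y\\Z\end{bmatrix}\Lambda .
\tag{4.1}
$$

Put $R=[R_1\ R_2]$. Fix a splitting $\widehat\Lambda_2=\operatorname{diag}(B_1,\dots,B_p)$ into square blocks, and write $R_2=[C_1,\dots,C_p]$ and $Y=[Y_1;\dots;Y_p]$ accordingly.

Let $N$ be a norm on matrices with as many columns as $\Lambda$ and any number of rows. We require only that

$$
N(BM)\le\|B\|\,N(M)\quad\text{for all conformable }B,M.
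\tag{4.2}
$$

In particular, permuting rows or inserting zero rows does not change $N$. Put $\varphi(t)=1+t$. If $N([M;M'])^2\le N(M)^2+N(M')^2$ always holds, as it does for the spectral and Frobenius norms, put $\varphi(t)=\sqrt{1+t^2}$ instead. Following Stewart [14], define

$$
\operatorname{sep}(B)=\inf_{M\ne0}\frac{N(M\Lambda-BM)}{N(M)} .
$$

**Theorem 4.1.** *Assume (4.1) and (4.2). Let $0<\Gamma\le\operatorname{sep}(A_3)$ and $0<\gamma_j\le\operatorname{sep}(B_j)$, and put*

$$
\kappa=\sum_{j=1}^p\frac{\|C_j\|}{\gamma_j},\qquad \delta=\sum_{j=1}^p\frac{\|C_j\|^2}{\gamma_j}.
$$

*Then*

$$
N([Y;Z])\le\varphi(\kappa)\frac{N(R[W;Y])}{\Gamma},
\qquad\text{and, if }\Gamma>\delta,\qquad
N([Y;Z])\le\varphi(\kappa)\frac{N(R_1W)}{\Gamma-\delta}.
$$

*Proof.* The block row $Y_j\Lambda-B_jY_j=C_j^*Z$ gives $N(Y_j)\le\|C_j\|N(Z)/\gamma_j$. Hence $N(Y)\le\kappa N(Z)$ and $N(R_2Y)\le\delta N(Z)$. The first of these gives $N([Y;Z])\le\varphi(\kappa)N(Z)$. The second, together with the last block row $Z\Lambda-A_3Z=R[W;Y]$, gives

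$$
\Gamma N(Z)\le N(R[W;Y])\le N(R_1W)+\delta N(Z).\qquad\square
$$

To express $\operatorname{sep}$ through eigenvalues, we use a standard fact [4, §5], whose proof we include. Call two Hermitian matrices *separated* if the spectrum of one lies in an interval containing no eigenvalue of the other. This is automatic if their spectra are disjoint and one of them is $1\times1$.

**Lemma 4.2.** *Let $\Lambda$ and $B$ be Hermitian, with spectra at distance $d$. Then $\operatorname{sep}(B)\ge d$ for the Frobenius norm. If $\Lambda$ and $B$ are separated, the same holds for every unitarily invariant norm.*

*Proof.* In eigenbases, the map $M\mapsto M\Lambda-BM$ multiplies each entry by a number of modulus at least $d$. This settles the Frobenius norm. In the separated case, a common shift makes the convex hull of the inner spectrum equal to $[-a,a]$. All eigenvalues of the other matrix then have modulus at least $a+d$. So one of $M\Lambda$ and $BM$ has norm at most $aN(M)$, and the other has norm at least $(a+d)N(M)$. $\square$

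Return to the Rayleigh–Ritz process. Let $\widehat X_1$ hold the first $k_1$ Ritz vectors, and let $AX_1=X_1\Lambda_1$, where $X_1$ has $k_1$ orthonormal columns. In the basis of Section 2 we have (4.1), with $\Lambda=\Lambda_1$, with $\widehat\Lambda_2=\operatorname{diag}(\widehat\lambda_{k_1+1},\dots,\widehat\lambda_k)$, and with $[W;Y;Z]$ the coordinates of $X_1$. The sines of the canonical angles $\Theta=\angle(X_1,\widehat X_1)$ are the singular values of $[Y;Z]$, up to zeros. Let $\mathrm{Gap}$, $\mathrm{gap}$ and $g_i$ be the distances from $\lambda(\Lambda_1)$ to $\lambda(A_3)$, $\lambda(\widehat\Lambda_2)$ and $\widehat\lambda_i$, respectively.

**Corollary 4.3** (cf. [11, Thm. 5.1]). *Let $\mathrm{Gap},\mathrm{gap}>0$. Unless $\|\cdot\|_{\rm ui}$ is the Frobenius norm, assume that $\Lambda_1$ is separated from $A_3$ and, for (4.3) and (4.4), also from $\widehat\Lambda_2$. Then each of the following holds whenever its denominator is positive:*

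$$
\|\sin\Theta\|_{\rm ui}\le\frac{\|R\|_{\rm ui}}{\mathrm{Gap}}\,\varphi\Big(\frac{\|R_2\|}{\mathrm{gap}}\Big),
\tag{4.3}
$$

$$
\|\sin\Theta\|_{\rm ui}\le\frac{\|R_1\|_{\rm ui}}{\mathrm{Gap}-\|R_2\|^2/\mathrm{gap}}\,\varphi\Big(\frac{\|R_2\|}{\mathrm{gap}}\Big),
\tag{4.4}
$$

$$
\|\sin\Theta\|_{\rm ui}\le\frac{\|R_1\|_{\rm ui}}{\mathrm{Gap}-\sum_{i=k_1+1}^k\|r_i\|^2/g_i}\,\varphi\Big(\sum_{i=k_1+1}^k\frac{\|r_i\|}{g_i}\Big).
\tag{4.5}
$$

*Proof.* Apply Theorem 4.1 and Lemma 4.2 with $N=\|\cdot\|_{\rm ui}$, noting that $\|W\|\le\|[W;Y]\|\le1$. Keep $\widehat\Lambda_2$ as one block for (4.3) and (4.4), and split it into $1\times1$ blocks for (4.5). $\square$

For $k_1=1$ separation is automatic, and we recover Theorem 3.1. Separation also holds in the standard situation of [11], where the wanted eigenvalues lie below $\lambda(\widehat\Lambda_2)$ and $\lambda(A_3)$.

**Remark 4.1** (Separation cannot be omitted). The statement of [11, Thm. 5.1] does not mention separation, although the Sylvester equation bound used in its proof requires it. The following example is built on a $2\times2$ Sylvester equation from [4, §5]. Take

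$$
\widehat\Lambda_1=\operatorname{diag}(0,2),\quad \widehat\Lambda_2=10,\quad A_3=\operatorname{diag}(1,-1),\quad
R_1=\varepsilon\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad R_2=0 .
$$

At $\varepsilon=0$ all eigenvalues are simple. For small $\varepsilon>0$, the eigenpairs near $0$ and $2$ therefore have $\Lambda_1=\widehat\Lambda_1+O(\varepsilon)$, $W=I+O(\varepsilon)$ and $Y=0$. Solving $Z\Lambda_1-A_3Z=R_1W$ entrywise gives

$$
Z=\varepsilon\begin{bmatrix}-1&1\\1&-1/3\end{bmatrix}+O(\varepsilon^2),
\qquad
\|\sin\Theta\|=\frac{2+\sqrt{10}}{3}\,\varepsilon+O(\varepsilon^2).
$$

In the spectral norm, the right-hand sides of (4.3)–(4.5) all equal $\sqrt2\,\varepsilon+O(\varepsilon^2)$, which is smaller.

Without separation, one still has $\operatorname{sep}(B)\ge2d/\pi$ in the setting of Lemma 4.2, for every unitarily invariant norm ([3]; see [2, §VII.2]). Theorem 4.1 then gives (4.3)–(4.5) with $\mathrm{Gap}$ and $\mathrm{gap}$ multiplied by $2/\pi$.

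## 5. SVD

A Petrov–Galerkin projection of $A\in\mathbb C^{m\times n}$ provides unitary matrices $\widehat U=[\widehat U_1\ \widehat U_2\ \widehat U_3]$ and $\widehat V=[\widehat V_1\ \widehat V_2\ \widehat V_3]$ such that

$$
\widetilde A=\widehat U^*A\widehat V=\begin{bmatrix}\widehat\Sigma_1&0&R_1\\0&\widehat\Sigma_2&R_2\\S_1&S_2&A_3\end{bmatrix}.
$$

Here $\widehat\Sigma_1$ is $k_1\times k_1$, and $\widehat\Sigma_2$ is a possibly rectangular diagonal matrix with nonnegative entries $\widehat\sigma_{k_1+j}$. Let $(\Sigma_1,U_1,V_1)$ be $k_1$ leading singular triplets of $A$, and put

$$
\sigma=\sigma_{\min}(\Sigma_1),\qquad \mathrm{Gap}=\sigma-\|A_3\|,\qquad \mathrm{gap}=\sigma-\|\widehat\Sigma_2\|,\qquad g_j=\sigma-\widehat\sigma_{k_1+j}.
$$

Write $R=[R_1;R_2]$, $S=[S_1\ S_2]$ and $\rho=\max(\|R_2\|,\|S_2\|)$. Let $\rho_j$ be the larger of the norms of the $j$th row of $R_2$ and the $j$th column of $S_2$. The index $j$ runs up to the larger dimension of $\widehat\Sigma_2$, and missing rows, columns and diagonal entries count as zero.

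**Theorem 5.1** ([11, Thm. 6.1]). *Suppose $\mathrm{Gap},\mathrm{gap}>0$. For any unitarily invariant norm, the quantity*

$$
\max\big(\|\sin\angle(U_1,\widehat U_1)\|_{\rm ui},\ \|\sin\angle(V_1,\widehat V_1)\|_{\rm ui}\big)
\tag{5.1}
$$

*is bounded by each of the following whose denominator is positive:*

$$
\frac{\max(\|R\|_{\rm ui},\|S\|_{\rm ui})}{\mathrm{Gap}}\,\varphi\Big(\frac{\rho}{\mathrm{gap}}\Big),\qquad
\frac{\max(\|R_1\|_{\rm ui},\|S_1\|_{\rm ui})}{\mathrm{Gap}-\rho^2/\mathrm{gap}}\,\varphi\Big(\frac{\rho}{\mathrm{gap}}\Big),\qquad
\frac{\max(\|R_1\|_{\rm ui},\|S_1\|_{\rm ui})}{\mathrm{Gap}-\sum_j\rho_j^2/g_j}\,\varphi\Big(\sum_j\frac{\rho_j}{g_j}\Big).
$$

*Here $\varphi(t)=1+t$ in general, and $\varphi(t)=\sqrt{1+t^2}$ for the spectral and Frobenius norms.*

The statement in [11] uses $\sigma_{\min}(\widehat\Sigma_1)-\|A_3\|$ for $\mathrm{Gap}$. That version follows, because $\widehat\Sigma_1$ is a submatrix of $\widetilde A$ and hence $\sigma_{\min}(\widehat\Sigma_1)\le\sigma$.

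*Proof.* Let $J(M)=\begin{bmatrix}0&M\\M^*&0\end{bmatrix}$, so that $\|J(M)\|=\|M\|$. Partition $F=\widehat U^*U_1=[F_1;F_2;F_3]$ and $G=\widehat V^*V_1=[G_1;G_2;G_3]$. The singular value equations $\widetilde AG=F\Sigma_1$ and $\widetilde A^*F=G\Sigma_1$ read

$$
J(\widetilde A)\operatorname{diag}(F,G)=\operatorname{diag}(F,G)\,\Lambda,\qquad\Lambda=J(\Sigma_1).
$$

Reorder the coordinates so that the $i$th left block is next to the $i$th right block. The equation then has the form (4.1). Its diagonal blocks are $J(\widehat\Sigma_1)$, $J(\widehat\Sigma_2)$ and $J(A_3)$, its residual blocks are

$$
E_i=\begin{bmatrix}0&S_i\\R_i^*&0\end{bmatrix}\qquad(i=1,2),
$$

and $W,Y,Z$ are $\operatorname{diag}(F_i,G_i)$ for $i=1,2,3$.

For $M$ and $M'$ with $k_1$ columns each, define

$$
N([M\ M'])=\max(\|M\|_{\rm ui},\|M'\|_{\rm ui}).
$$

This norm satisfies (4.2) and admits the stated $\varphi$, and $N([Y;Z])$ is exactly (5.1). Since $[M\ M']\Lambda=[M'\Sigma_1\ \ M\Sigma_1]$, we have $N([M\ M']\Lambda)\ge\sigma N([M\ M'])$. The triangle inequality therefore gives

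$$
\operatorname{sep}(B)\ge\sigma-\|B\|\quad\text{for every square }B.
$$

In particular, we may take $\Gamma=\mathrm{Gap}$. Since $\|F\|=\|G\|=1$, the numerators in Theorem 4.1 satisfy

$$
\begin{aligned}
N(E_1W)&=\max(\|R_1^*F_1\|_{\rm ui},\|S_1G_1\|_{\rm ui})\le\max(\|R_1\|_{\rm ui},\|S_1\|_{\rm ui}),\\
N(E_1W+E_2Y)&=\max(\|R^*[F_1;F_2]\|_{\rm ui},\|S[G_1;G_2]\|_{\rm ui})\le\max(\|R\|_{\rm ui},\|S\|_{\rm ui}).
\end{aligned}
$$

Now apply Theorem 4.1. Keeping $J(\widehat\Sigma_2)$ as one block, we have $\|C_1\|=\rho$ and $\gamma_1=\mathrm{gap}$, which gives the first two bounds. Grouping its $j$th left coordinate with its $j$th right coordinate splits it into blocks of order at most two, with $\|B_j\|=\widehat\sigma_{k_1+j}$ and $\|C_j\|=\rho_j$. Taking $\gamma_j=g_j$ gives the third. $\square$

**Remark 5.1** (The Jordan–Wielandt matrix). The matrix $J(\widetilde A)$ and the reordering above are standard in singular value estimates [8, 10]. This route was considered in [11, §6] and set aside, because it introduced zero eigenvalues and led to looser bounds. Neither difficulty arises here. Only the norms of the diagonal blocks enter, so zero eigenvalues are harmless. The norm $N$, which need not be unitarily invariant on the right, keeps the left and right angles apart.

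## 6. Eigenvectors of a self-adjoint operator

Let $\mathcal A$ be a possibly unbounded self-adjoint operator on a Hilbert space, and let $Q$ be a $k$-dimensional subspace of its domain. Let $(\widehat\lambda_i,\widehat u_i)$ be the Ritz pairs, with residuals $r_i=\mathcal A\widehat u_i-\widehat\lambda_i\widehat u_i\in Q^\perp$. Let $A_3$ be the compression of $\mathcal A$ to $Q^\perp$, with domain $\operatorname{dom}(\mathcal A)\cap Q^\perp$. Regard $R$ and $R_2$ as the finite-rank operators whose columns are the corresponding $r_i$.

**Theorem 6.1** (cf. [11, Thm. 7.1]). *Let $\mathcal Au=\lambda u$ with $\|u\|=1$. Measure the gaps from $\lambda$ as in Section 2, and suppose they are positive. Then Theorem 3.1 holds with $\theta=\angle(u,\widehat u_1)$.*

*Proof.* Subtracting the bounded self-adjoint operator $\sum_i(r_i\widehat u_i^*+\widehat u_ir_i^*)$ from $\mathcal A$ leaves $\operatorname{diag}(\widehat\lambda_1,\dots,\widehat\lambda_k)\oplus A_3$. So $\mathcal A$ has the form (2.1), and $A_3$ is self-adjoint. The component $z$ of $u$ in $Q^\perp$ lies in the domain of $A_3$, and $\|(\lambda-A_3)z\|\ge\mathrm{Gap}\,\|z\|$ by the spectral theorem. The proof of Theorem 3.1 now applies unchanged. $\square$

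**Remark 6.1** (Which gaps). The definitions preceding [11, Thm. 7.1] measure $\mathrm{gap}$ and $\mathrm{Gap}$ from $\widehat\lambda_1$, while the proof there uses distances from $\lambda$. The former reading fails for a general eigenpair. For example, take $\mathcal A=\operatorname{diag}(0,1,2)$, $Q=\operatorname{span}(e_1,e_2)$, $\widehat u_1=e_1$ and $u=e_3$; then $R=0$ but $\sin\theta=1$. It does follow from Theorem 6.1 when $\lambda\le\widehat\lambda_1$ and $\widehat\lambda_1$ lies below $\lambda(\widehat\Lambda_2)$ and $\lambda(A_3)$, since the distances from $\lambda$ are then at least as large.
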